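# Majority Voting with Rejection by Unequal Classifiers: Ordering Even and Odd Combinations from the Mean Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—When ties are rejected, the performance of a majority vote does not vary monotonically with the number of classifiers. For identical independent classifiers, Lam and Suen found that the even and odd sizes interleave in a fixed order once the recognition rate reaches $(1+\sqrt5)/4$, and they observed similar trends with unequal classifiers. We ask which of these comparisons survive when the rates are arbitrary and only their mean is known. The classifiers are assumed independent, and performance is averaged over all combinations of a given size from a pool. We prove that if $m$ identical classifiers with the mean rate do at least as well as a smaller number, then the same is true in the pool, provided the expected number of correct votes among $m$ reaches a majority. A corresponding theorem holds for errors. The orderings of Lam and Suen therefore remain valid, with the same constants, under a condition on the mean alone. We also obtain the best threshold for every difference between an even size and a smaller odd size. The principle extends to arbitrary quotas, under a margin condition on the smaller combination.**

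***Index Terms*—Classifier combination, Condorcet jury theorem, majority vote problem, Poisson binomial distribution, real-rooted polynomials.**

## I. Introduction

In pattern recognition, a sample on which the classifiers (or *experts*) fail to reach a majority is usually rejected. Even and odd numbers of experts then behave differently. Lam and Suen [1] analyzed this difference for independent experts with a common rate $p$. Writing $P_n$ for the probability that $n$ experts produce a majority, they showed that

$$P_2<P_1<P_4<P_3<P_6<P_5<\cdots$$

when $p\ge p_u=(1+\sqrt5)/4$. They gave a second ordering, relevant to errors, for $p<p_l\doteq0.1208$. They also evaluated all 120 combinations of seven unequal classifiers and found the trends predicted by the equal model. Their theory for unequal experts, however, treats the addition, doubling and elimination of particular votes, and it does not recover these orderings.

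This suggests the following question. *Given a pool of unequal experts, can the comparison between two combination sizes be decided by treating every expert as if it had the mean rate of the pool?*

Two lines of work are close to this question. In the first, Hoeffding [2] showed that unequal independent trials reach a quota at least as often as equal trials with the same mean, provided the quota does not exceed the expected number of successes. This result was refined in [3] and applied to voting in [4] and [5]; a survey is given in [6]. It concerns one rule at a time. Since both of the combinations being compared may gain from the inequality of the experts, it does not tell us which is better.

In the second, performance is averaged over subcommittees. When every rate exceeds $1/2$, Ben-Yashar and Paroush [7] showed that an odd majority is better than a randomly chosen member, and Berend and Sapir [8] proved that the average increases through the odd sizes. Dependent experts are treated in [9]. In these comparisons between odd sizes, the equal model gives the same answer for every $p>1/2$. In the comparisons that concern us, such as four experts against one, the answer changes at a threshold that depends on both sizes. We know of no earlier result that carries such thresholds over to unequal experts.

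We show that they do carry over, in one direction. For independent experts, a comparison that favors the larger combination in the equal model also favors it on average in the pool, provided the mean satisfies a simple margin condition (Theorem 4 for majorities and Theorem 3 for arbitrary quotas). No bound is placed on the individual rates. The proof joins the two rules by a chain of randomized rules that are equally good in the equal model, and shows that the pool gains along the chain.

Section II defines the problem, Section III develops the tools, and Section IV proves the comparison theorems. Section V derives the orderings and thresholds, and Section VI examines the need for the assumptions.

## II. The Voting Problem for a Pool of Experts

We consider $N\ge2$ experts, a sample of a given class, and one possible decision. This may be the correct class or a particular wrong one. Expert $i$ votes for it with probability $p_i\in[0,1]$. Our assumptions are the following.

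A1: The votes are independent.

A2: The mean $\bar p=(p_1+\cdots+p_N)/N$ satisfies $0<\bar p<1$.

For $1\le k\le n\le N$, let $A_{k,n}$ be the probability that at least $k$ of $n$ experts vote for the decision, averaged over all $\binom Nn$ combinations. For equal rates $t$, this probability is

$$P_{k,n}(t)=\sum_{j=k}^n\binom njt^j(1-t)^{n-j}.$$

We put $P_{n+1,n}=0$. A majority has the quota $k_n=\lfloor n/2\rfloor+1$, and we write $A_n=A_{k_n,n}$ and $P_n=P_{k_n,n}$.

For polynomials of degree at most $N$, define the linear functional $\Lambda$ by

$$\Lambda[t^j]=e_j(p_1,\dots,p_N)\Big/\binom Nj,$$

where $e_j$ is the $j$th elementary symmetric polynomial. This is the classical polar form. Expanding the product shows that, for a uniformly random permutation $\pi$ and $j\le N$,

$$\Lambda\Big[\prod_{i=1}^j(a_i+b_it)\Big]=E\prod_{i=1}^j(a_i+b_ip_{\pi(i)}).\tag{2.1}$$

Hence $A_{k,n}=\Lambda[P_{k,n}]$. Also $\Lambda[t^i(1-t)^j]\ge0$ for $i+j\le N$, with strict inequality if all the rates lie in $(0,1)$.

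Let $T_j(t)=\binom{2j}jt^j(1-t)^j$ and $\theta_j=(2j+1)/(2j+2)$. Then $T_{j+1}=4\theta_jt(1-t)T_j$, and Theorem 1 of [1] states that for $j\ge1$,

$$P_{2j+1}=P_{2j}+tT_j,\qquad P_{2j}=P_{2j-1}-\tfrac12T_j.\tag{2.2}$$

It follows that $A_{2j}\le A_{2j\pm1}$. It also follows that for $t\ge1/2$, both $P_{2j-1}(t)$ and $P_{2j}(t)$ are nondecreasing in $j$.

Finally, let $\tau=(N\bar p-1)/(N-1)$. Since $\tau=\bar p-(1-\bar p)/(N-1)$, we have $\tau<1$ and

$$j\tau\ge(j+1)\bar p-1\qquad\text{for }1\le j\le N-1.\tag{2.3}$$

## III. General Results on the Pool Average

### A. An Inequality for the Next Expert

Suppose some experts are drawn at random and their votes are observed. If the observation is unfavorable to them, we expect the next expert drawn to have a rate of at least $\bar p$. Theorem 1 makes this precise, with $\varphi$ representing the likelihood of the observation.

We need a form of the barrier estimate of Batson, Marcus, Spielman and Srivastava [10], [11]. Its short proof is included for completeness.

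*Lemma 1:* Let $\beta>0$, and let $g$ be a nonconstant polynomial with only real zeros. Suppose $g>0$ on $[s,\infty)$ and $g'(s)\le\beta g(s)$. Put $s'=s-1/\beta$. Then $g'$ has only real zeros, $g'>0$ on $[s',\infty)$, and $g''(s')\le\beta g'(s')$.

*Proof:* This is clear in degree one. Otherwise, let $z_i$ be the zeros of $g$, and let $z$ be the largest. From $\sum_i(s-z_i)^{-1}\le\beta$ we obtain $s'>z$. By Rolle's theorem, the zeros of $g'$ are real and at most $z$.

On $(z,\infty)$, put $\Phi=g/g'$ and $u_i(x)=(x-z_i)^{-1}$. Then

$$\Phi''=2\Phi^3\Big[\Big(\sum u_i^2\Big)^2-\sum u_i\sum u_i^3\Big]\le0$$

by the Cauchy–Schwarz inequality. Using this concavity and $\Phi'=1-\Phi g''/g'$, we have

$$\frac1\beta\le\Phi(s)\le\Phi(s')+\frac{\Phi'(s')}\beta=\frac1\beta+\Phi(s')\Big(1-\frac{g''(s')}{\beta g'(s')}\Big).$$

Since $\Phi(s')>0$, the conclusion follows. ∎

*Theorem 1:* Let $\varphi$ be a polynomial of degree at most $N-1$ with only real zeros. If $\varphi>0$ on $[\tau,1)$ and $\varphi'(\tau)\le0$, then

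$$\Lambda[(t-\bar p)\varphi(t)]\ge0.$$

*Proof:* Put $q_i=1-p_i$, $\beta=N(1-\bar p)$ and $M=N-1$, so that $1-\tau=\beta/M$. Keep $\varphi$ and $\bar p$ fixed. The expression $F=\Lambda[(t-\bar p)\varphi]$ is symmetric in the $q_i$ and affine in each of them. We will show that $F\ge0$ on the whole simplex $q_i\ge0$, $\sum q_i=\beta$, where $q_i>1$ is allowed.

We first use the reduction of Hoeffding [2]. Choose a minimizer with the fewest nonzero coordinates, and suppose two of these, say $q_1$ and $q_2$, are unequal. With their sum fixed, $F$ has the form $a+bq_1q_2$. The product can be both increased and decreased, so $b=0$. We can then move one of the two coordinates to zero, which is a contradiction. The minimizer therefore has $r$ coordinates equal to $\xi=\beta/r$, for some $1\le r\le N$, and the others equal to zero.

Write $(r)_j=r(r-1)\cdots(r-j+1)$. At this point (2.1) gives $\Lambda[(1-t)^j]=(r)_j\xi^j/(N)_j$. Since $t-\bar p=r\xi/N-(1-t)$, we have for $0\le j\le M$

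$$\Lambda[(t-\bar p)(1-t)^j]=\frac{(r)_j\,\xi^{j+1}}{(N)_j}\Big(\frac rN-\frac{r-j}{N-j}\Big)=\frac{N-r}{N^2}\,j\,\frac{(r)_j}{(M)_j}\,\xi^{j+1}.$$

Thus $F=0$ if $r=N$. For $r\le M$, write $\varphi(1-q)=\sum_ja_jq^j$ and define

$$\psi_r(q)=\sum_{j=0}^ra_j\frac{(r)_j}{(M)_j}q^j,\qquad f_r(s)=s^r\psi_r(1/s).$$

Then $F=(N-r)\xi^2\psi_r'(\xi)/N^2$. Differentiation gives $f_r'=rf_{r-1}$ and

$$\psi_r'(\beta/r)=r(\beta/r)^{r-1}\Big[f_r(r/\beta)-\frac1\beta f_r'(r/\beta)\Big].\tag{3.1}$$

We claim that for $r=M,M-1,\dots,1$, either $f_r$ vanishes identically, or it has only real zeros, is positive on $[r/\beta,\infty)$, and satisfies $f_r'(r/\beta)\le\beta f_r(r/\beta)$.

For $r=M$ we have $\psi_M(q)=\varphi(1-q)$, so the claim follows from the hypotheses and (3.1). Suppose it holds for some $r\ge2$. If $f_r$ is constant, then $f_{r-1}=0$. Otherwise Lemma 1 gives the claim for $r-1$.

By (3.1), $\psi_r'(\xi)\ge0$ in every case, and so $F\ge0$. ∎

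### B. Addition of One Vote

To compare rules of different sizes, we allow randomized quotas, as in the theory of statistical tests. For $0<x\le n+1$, let $y=\lceil x\rceil-1$ and $\gamma=y+1-x$, and define

$$P_{x,n}(t)=P_{y+1,n}(t)+\gamma\binom nyt^y(1-t)^{n-y}.$$

This rule accepts more than $y$ votes, and accepts exactly $y$ votes with probability $\gamma$. As $x$ increases, $P_{x,n}(\bar p)$ decreases continuously and strictly from $1$ to $0$, and $\Lambda[P_{x,n}]$ does not increase.

Fix $0<\alpha<1$. For each $n$, let $x_n$ be the quota for which $P_{x_n,n}(\bar p)=\alpha$. Put $R_n=P_{x_n,n}$ and $y_n=\lceil x_n\rceil-1$. The rules $R_1,\dots,R_N$ are equally good in the equal model, and the next theorem compares them in the pool.

*Theorem 2:* For $1\le n<N$, the following are true.

1) If $y_n\le n\tau$, then $\Lambda[R_{n+1}]\ge\Lambda[R_n]$.
2) If $x_n+1\le(n+1)\bar p$, then $x_{n+1}\le x_n+\bar p$.

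*Proof:* Let $y=y_n$, $\gamma=y+1-x_n$ and $u(t)=\binom nyt^y(1-t)^{n-y}$. Since $P_{y+1,n+1}=P_{y+1,n}+tu$, we have

$$R_n=P_{y+1,n+1}+(\gamma-t)u.$$

If $\gamma\ge\bar p$, consider

$$S=P_{y+1,n+1}+\frac{\gamma-\bar p}{1-\bar p}(1-t)u.$$

This is the rule on $n+1$ votes with quota $y+1-\gamma'$, where

$$\gamma'=\frac{(n+1-y)(\gamma-\bar p)}{(n+1)(1-\bar p)}\in[0,1),$$

and it satisfies $S-R_n=\dfrac{1-\gamma}{1-\bar p}(t-\bar p)u$.

If $\gamma<\bar p$, consider instead

$$S=P_{y+1,n+1}-\frac{\bar p-\gamma}{\bar p}\,tu.$$

This is the rule with quota $y+1+\gamma''$, where

$$\gamma''=\frac{(y+1)(\bar p-\gamma)}{(n+1)\bar p}\in(0,1],$$

and it satisfies $S-R_n=\dfrac{\gamma}{\bar p}(t-\bar p)u$.

In both cases $S(\bar p)=\alpha$, so $S=R_{n+1}$. Hence $R_{n+1}-R_n$ is a nonnegative multiple of $(t-\bar p)u$.

For part 1), we apply Theorem 1 to $u$. If $y=0$, then $u$ is positive and decreasing for $t<1$. If $y\ge1$, then $\tau>0$ and $u'(\tau)/u(\tau)=(y-n\tau)/(\tau(1-\tau))\le0$. The hypotheses hold in either case.

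For part 2), we have $y+1\le(n+1)\bar p$. In the first case this gives $\gamma'\ge\gamma-\bar p$, so $x_{n+1}-x_n=\gamma-\gamma'\le\bar p$. In the second it gives $\gamma''\le\bar p-\gamma$, so $x_{n+1}-x_n=\gamma+\gamma''\le\bar p$. ∎

## IV. Comparison of Combinations of Different Sizes

### A. Arbitrary Quotas

*Theorem 3:* Assume A1 and A2, and let $1\le k\le n<m\le N$ and $1\le l\le m$.

1) If $k\le(n+1)\bar p-1$ and $P_{l,m}(\bar p)\ge P_{k,n}(\bar p)$, then $A_{l,m}\ge A_{k,n}$.
2) If $k\ge(n+1)\bar p+1$ and $P_{l,m}(\bar p)\le P_{k,n}(\bar p)$, then $A_{l,m}\le A_{k,n}$.

*Proof:* For part 1), take $\alpha=P_{k,n}(\bar p)$, so that $x_n=k$. By Theorem 2 and induction, $x_j+1\le(j+1)\bar p$ for $n\le j\le m$. By (2.3), $y_j<x_j\le j\tau$ for $n\le j<m$. Theorem 2 now gives $\Lambda[R_m]\ge\Lambda[R_n]=A_{k,n}$. Since $P_{l,m}(\bar p)\ge\alpha$, we have $l\le x_m$, and therefore $A_{l,m}\ge\Lambda[R_m]$.

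Part 2) is part 1) for the rates $1-p_i$, because

$$1-P_{k,n}(t)=P_{n+1-k,n}(1-t).\tag{4.1}$$ ∎

### B. Majority Vote

Theorem 3 does not reach small majorities; for example, part 1) never applies when $n=1$. For majorities, the condition on the smaller combination can be replaced by a condition on the larger one.

*Theorem 4:* Assume A1 and A2, and let $1\le n<m\le N$.

1) If $m\bar p\ge k_m$ and $P_m(\bar p)\ge P_n(\bar p)$, then $A_m\ge A_n$.
2) If $m\bar p\le(m-1)/2$ and $P_m(\bar p)\le P_n(\bar p)$, then $A_m\le A_n$.

*Proof:* We begin with an observation. If $\alpha\ge P_j(\bar p)$, then $x_j\le k_j$, so $y_j\le j/2$. By Theorem 2, for $j<N$,

$$\tau\ge\tfrac12\ \text{ and }\ \alpha\ge P_j(\bar p)\quad\Longrightarrow\quad\Lambda[R_{j+1}]\ge\Lambda[R_j].\tag{4.2}$$

*Part 2).* Pass to the rates $1-p_i$, and denote their mean by $p'$ and their functional by $\Lambda'$. Since $mp'\ge(m+1)/2$, the value of $\tau$ for this pool is at least $1/2$ by (2.3). In this pool, take

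$$\alpha=1-P_m(\bar p)=P_{m+1-k_m,m}(p').$$

If $m$ is odd, $\alpha=P_m(p')$. If $m$ is even, $\alpha=P_{m/2,m}(p')\ge P_{m-1}(p')$. In both cases, (2.2) and the monotonicity noted after it give $\alpha\ge P_j(p')$ for all $j<m$. So (4.2) applies at every step from $n$ to $m$. By hypothesis and (4.1), $\alpha\ge P_{n+1-k_n,n}(p')$. Therefore

$$1-A_m=\Lambda'[R_m]\ge\Lambda'[R_n]\ge1-A_n.$$

*Part 1).* Take $\alpha=P_m(\bar p)$. Then $\Lambda[R_m]=A_m$, and $\Lambda[R_n]\ge A_n$ by hypothesis. It remains to prove that $\Lambda[R_m]\ge\Lambda[R_n]$. If $m$ is odd, then $\tau\ge1/2$ and $\alpha\ge P_j(\bar p)$ for all $j<m$, so this follows from (4.2).

Suppose now that $m=2d$, and put $\delta=2\bar p-1$. The hypothesis $m\bar p\ge d+1$, together with A2 and (2.3), gives

$$d\ge2,\qquad\delta\ge\frac1d,\qquad\tau\ge\frac d{2d-1}>\frac12.\tag{4.3}$$

Call an index $j$ with $n\le j<m$ *exceptional* if $\alpha<P_j(\bar p)$. Neither $n$ nor any even index is exceptional. So an exceptional index has the form $j=2i+1$, with $2i\ge n$ and $1\le i\le d-1$. We group its step with the preceding one, and show that

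$$\Lambda[R_{2i+2}]\ge\Lambda[R_{2i}].\tag{4.4}$$

These pairs of steps are disjoint, and all the other steps are covered by (4.2). Thus (4.4) will complete the proof.

For $1\le j\le d$, define

$$W_j=\frac{2\,(P_{2j-1}(\bar p)-\alpha)}{T_j(\bar p)}.$$

By (2.2), $W_d=1$ and $W_j=\theta_j(1-\delta^2)W_{j+1}-\delta$ for $j<d$. We claim that

$$W_j\le\frac{j-1}{d-1}\qquad\text{for }2\le j\le d.\tag{4.5}$$

This is true for $j=d$. Suppose $2\le j<d$, so that $d\ge3$, and suppose (4.5) holds for $j+1$. Since $j\theta_j=j-1+(j+2)/(2j+2)\le j-1+2/3$, we obtain

$$W_j\le\frac{j\theta_j}{d-1}-\frac1d\le\frac{j-1}{d-1}+\frac2{3(d-1)}-\frac1d\le\frac{j-1}{d-1}.$$

This proves (4.5).

Let $2i+1$ be exceptional. Then $0<W_{i+1}\le1$ and $P_{2i}(\bar p)\le\alpha<P_{2i+1}(\bar p)$. Using (2.2), we can identify the two rules in (4.4) as

$$R_{2i}=P_{2i}+\gamma T_i,\qquad R_{2i+2}=P_{2i+2}+\tfrac12(1-W_{i+1})T_{i+1},$$

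for some $0\le\gamma<\bar p$. With $w=\theta_iW_{i+1}>0$, their difference is

$$R_{2i+2}-R_{2i}=T_i(t)\,[\,t-\gamma-2wt(1-t)\,].$$

It vanishes at $t=\bar p$, so it equals $(t-\bar p)\varphi(t)$, where

$$\varphi(t)=T_i(t)\,[\,1+2w(t+\bar p-1)\,].$$

The polynomial $\varphi$ has degree $2i+1\le N-1$ and only real zeros. On $[\tau,1)$ the bracket is at least $1$, so $\varphi>0$ there. By (4.5),

$$2w\le\frac{2\theta_{d-1}\,i}{d-1}=\frac{i(2d-1)}{d(d-1)}.$$

The function $(2t-1)/(t(1-t))$ is increasing on $(0,1)$, so (4.3) gives

$$\frac{\varphi'(\tau)}{\varphi(\tau)}\le-\frac{i(2\tau-1)}{\tau(1-\tau)}+2w\le-\frac{i(2d-1)}{d(d-1)}+2w\le0.$$

Theorem 1 now yields (4.4). ∎

We note that if every $p_i$ lies in $(0,1)$, then $\Lambda[P_{x,n}]$ is strictly decreasing in $x$. In that case, a strict inequality between the $P$'s in Theorem 3 or 4 gives a strict inequality between the $A$'s.

## V. Application to Pattern Recognition

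In this section we assume A1, and we take $0<p_i<1$ for all $i$ so that the inequalities are strict. If rates of $0$ or $1$ are allowed, the weak inequalities remain true. All sizes are understood to be at most $N$.

*Corollary 1:* Let $p_u=(1+\sqrt5)/4$ and $p_l=(9-\sqrt{57})/12$.

1) If $\bar p\ge p_u$, then $A_2<A_1<A_4<A_3<A_6<A_5<\cdots$.
2) If $\bar p<p_l$, then $A_1>A_3>A_2>A_5>A_4>A_7>A_6>\cdots$.

Neither constant can be improved in a statement covering all pools.

*Proof:* The inequalities $A_{2j}<A_{2j\pm1}$ follow from (2.2).

For $\bar p\ge p_u$, Remark 3 of [1] gives $P_{2j+2}(\bar p)>P_{2j-1}(\bar p)$. Since $p_u>3/4\ge k_m/m$ for even $m\ge4$, part 1) of Theorem 4 applies.

For $\bar p<p_l$, Remark 5 of [1] gives $P_3(\bar p)<P_1(\bar p)$ and $P_{2j+1}(\bar p)<P_{2j-2}(\bar p)$ for $j\ge2$. Since $p_l<1/3\le(m-1)/(2m)$ for $m\ge3$, part 2) of Theorem 4 applies.

The same remarks show that the constants are already best possible for equal experts. ∎

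The constant $p_u$ is the first member of a sequence of thresholds.

*Corollary 2:* For $h\ge1$, the equation

$$2p\,[4p(1-p)]^h=1$$

has exactly one solution $u_h$ in $(1/2,1)$. If $\bar p\ge u_h$, then

$$A_{2j+2h}>A_{2j-1}\qquad\text{for all }j\ge1.$$

If $1/2<p<u_h$, the reverse inequality holds for equal experts of rate $p$ and all sufficiently large $j$.

*Proof:* Put $\delta=2p-1$, $z=1-\delta^2$ and $G(\delta)=(1+\delta)z^h$. The function $G$ is strictly log-concave on $[0,1)$, with $G(0)=1$, $G(1)=0$ and

$$G\Big(\frac1{h+1}\Big)=\Big(1+\frac1{h+1}\Big)^{h+1}\Big/\Big(1+\frac1h\Big)^h>1.$$

So $G=1$ at exactly one point $\delta_h\in(0,1)$, and $\delta_h>1/(h+1)$. Moreover, $G>1$ on $(0,\delta_h)$ and $G\le1$ on $[\delta_h,1]$. We have $u_h=(1+\delta_h)/2$.

By (2.2), with all polynomials evaluated at $p$,

$$\frac{2(P_{2j+2h}-P_{2j-1})}{T_{j+h}}=\delta\sum_{i=j}^{j+h-1}\frac{T_i}{T_{j+h}}-1.$$

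Here $T_{i+1}/T_i=\theta_iz$, where $\theta_i<1$ and $\theta_i\to1$. The right side is therefore greater than

$$\delta\sum_{i=1}^hz^{-i}-1=\frac{1-G(\delta)}{\delta z^h},$$

and it tends to this value as $j\to\infty$. This proves the last assertion, and shows that $P_{2j+2h}(\bar p)>P_{2j-1}(\bar p)$ when $\bar p\ge u_h$.

In that case $2\bar p-1>1/(h+1)\ge1/(j+h)$, so $m\bar p\ge k_m$ for $m=2j+2h$. Theorem 4 completes the proof. ∎

The first thresholds are shown in Table I, where $u_1=p_u$. For instance, a mean rate of 70% ensures that even combinations have a higher average recognition rate than odd combinations with five fewer members.

**TABLE I. Mean Rate Sufficient for an Even Size to Overtake a Smaller Odd Size**

| Difference in size, $2h+1$ | 3 | 5 | 7 | 9 | 11 |
|---|---|---|---|---|---|
| $u_h$, to four places | 0.8090 | 0.6947 | 0.6409 | 0.6102 | 0.5904 |

*Example 5.1:* Take four experts of rate $0.99$ and two of rates $0.5$ and $0.4$, so that $\bar p=0.81>p_u$. Table II shows that the pool averages can differ considerably from the values in the equal model, while their order is the same.

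**TABLE II. Equal Model and Pool Averages for Example 5.1**

| $n$ | 2 | 1 | 4 | 3 | 6 | 5 |
|---|---|---|---|---|---|---|
| $P_n(0.81)$ | 0.6561 | 0.8100 | 0.8344 | 0.9054 | 0.9130 | 0.9495 |
| $A_n$ | 0.6430 | 0.8100 | 0.8672 | 0.9323 | 0.9879 | 0.9939 |

The results also apply to the total substitution rate. At most one class can receive a majority, so this rate is the sum of the probabilities of the particular errors. If each particular error has a mean rate below $p_l$, the average substitution rates follow the second ordering of Corollary 1, at least weakly.

## VI. Variations on the Assumptions

### A. Direction of the Comparison and Averaging

The implication in Theorem 4 cannot be reversed. For the pool $(1,1,1,0)$ we have $A_4=1>A_1$, although $P_4(0.75)\doteq0.738<0.75$.

The average also cannot be replaced by the best combination of each size. The pool $(1,0.8,0.8,0.8)$ has mean $0.85>p_u$, but its best member outperforms the majority of all four.

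### B. The Margin Conditions

The condition $m\bar p\ge k_m$ cannot be weakened to $m\bar p\ge k_m-\varepsilon$ for any $\varepsilon>1-\ln2\doteq0.307$, as the next example shows.

*Example 6.1:* Fix $1/2<\mu<\ln2$. Let $m=N=2d$, with $d$ experts of rate $1$ and $d$ of rate $\mu/d$. Then $m\bar p=k_m-(1-\mu)$. As $d\to\infty$,

$$A_m\to1-e^{-\mu}<\tfrac12<A_1.$$

To evaluate the equal model, put $\delta=\mu/d$ and $c_j=\binom{2j}j4^{-j}$. By (2.2) and the identity $\sum_{j=0}^{d-1}c_j=2dc_d$,

$$P_m(\bar p)-\tfrac12=\tfrac12\Big(\delta\sum_{j=0}^{d-1}T_j(\bar p)-T_d(\bar p)\Big)\ge(1-\delta^2)^d\,c_d\,(\mu-\tfrac12).$$

The right side is of order $d^{-1/2}$, while $P_1(\bar p)-1/2=\mu/(2d)$. So for large $d$ we have $P_m(\bar p)>P_1(\bar p)$, although $A_m<A_1$.

One might expect the condition $m\bar p\ge l$ to be sufficient for arbitrary quotas as well. This is not the case.

*Example 6.2:* Let $m=N=7v$, $n=2v$, $l=3$ and $k=1$. Take one expert of rate $1$ and the others of rate $2/(7v-1)$, so that $m\bar p=l$. As $v\to\infty$,

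$$P_{3,m}(\bar p)\to1-\tfrac{17}2e^{-3}\doteq0.5768,\qquad P_{1,n}(\bar p)\to1-e^{-6/7}\doteq0.5756,$$

whereas

$$A_{3,m}\to1-3e^{-2}\doteq0.5940,\qquad A_{1,n}\to1-\tfrac57e^{-4/7}\doteq0.5966.$$

### C. Dependent Experts

The averages $A_{k,n}$ depend only on the distribution of the total number $X$ of votes for the decision. Suppose the polynomial $E[z^X]$ has only real zeros. Then it factors, and $X$ is distributed as a sum of $N$ independent Bernoulli variables with the same total mean (see [6]). Theorems 3 and 4 therefore hold for such experts, with $\bar p=E[X]/N$. This includes the strongly Rayleigh models of negative dependence [12].

Under arbitrary dependence, no mean below $1$ is sufficient. Suppose all experts are correct except on a fraction $\varepsilon>0$ of the samples, where they vote independently with rate $0.4$. Then $\bar p=1-0.6\varepsilon$, but $A_4-A_1=\varepsilon(0.1792-0.4)<0$. Mixtures of this kind are studied in [13].

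## VII. Concluding Remarks

The assumption of equal rates in the orderings of Lam and Suen can be replaced by the same condition on the mean rate, when the experts are independent and performance is averaged over combinations. More generally, under the margin conditions of Theorems 3 and 4, the equal model is a conservative guide to enlarging a combination. If it recommends the larger one, the recommendation holds on average for every pool with that mean.

Some questions remain open. We have not determined the smallest margin in part 1) of Theorem 4; Example 6.1 shows only that ours cannot be lowered by more than about $0.31$ of a vote. We also do not know the weakest margin condition for arbitrary quotas. Finally, real classifiers often fail on the same samples, and a result covering such experts would have to use information about their dependence in addition to the mean.
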